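# Exact and Approximate Interpolation in Qualitative Decision Aid: Thresholds at Four and Six Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fitting of examples by a lattice polynomial composed with unknown local utility functions. The finite distributive lattice and the number $n$ of attributes are fixed, and the attribute domains are finite unordered sets given with the data. Couceiro, Maróti, Waldhauser and Zádori showed that exact interpolation becomes NP-complete at $n=4$ when all attributes share one utility function, and left the case of separate utility functions open. We settle that case and classify exact interpolation for every prescribed set of polynomials. Our main result is a second threshold, for two-valued data that are promised to have an exact interpolant. For $n=4,5$ there are $c,\delta>0$ such that a model fitting a fraction $1/2+c$ of the examples can be found in polynomial time, while exceeding $1-\delta$ is NP-hard. For $n\ge6$ it is NP-hard to exceed $1/2+\varepsilon$, for every $\varepsilon>0$. This is optimal, since a constant function attains $1/2$.

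*Keywords:* Sugeno integral; lattice interpolation; version space; complexity dichotomy; hardness of approximation.

## 1. Motivation

Suppose that alternatives are described by $n$ attributes with domains $X_1,\dots,X_n$, and that a decision maker has evaluated some of them in a finite distributive lattice $L$. The data thus form a map $f\colon C\to L$ with $C\subseteq X_1\times\dots\times X_n$. In qualitative decision aid one tries to explain them by a function

$$U(\mathbf x)=p(\varphi_1(x_1),\dots,\varphi_n(x_n)),\tag{1}$$

where the $\varphi_i\colon X_i\to L$ are local utility functions and $p$ is a lattice polynomial, for instance a Sugeno integral. Such functions are called *pseudo-polynomial*, and *quasi-polynomial* if all the $\varphi_i$ coincide. The models that agree with $f$ make up its version space.

For known local utilities, interpolation was treated in [18] over chains and in [6] over distributive lattices. Couceiro, Maróti, Waldhauser and Zádori [7] considered unknown utilities. Their main complexity theorem says that the existence of a quasi-polynomial interpolant is in P for $n\le3$ and NP-complete for $n\ge4$. They left the pseudo-polynomial case open for $n\geq 4$, and suggested that $k$-maxitive polynomials might avoid intractability. Closely related is the earlier dichotomy of Chen, Imielinski, Johnsgard, Smith and Szegedy [5]. In our terms, it covers pseudo-polynomial interpolation for $L=\{0,1\}$ with a single prescribed $p$.

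These results concern exact interpolation, and they leave open whether one can efficiently fit most of a consistent data set. We show that there are three regimes, which are the same for pseudo- and quasi-polynomial functions (Theorem 14). In the table, $p$ ranges over the $k$-maxitive polynomials, so $k=n$ imposes no restriction. The last column gives the supremum of the accuracies that a polynomial-time algorithm can guarantee on consistent two-valued data, assuming $\mathrm P\ne\mathrm{NP}$.

| Parameters | Exact interpolation | Attainable accuracy |
|---|---|---|
| $n\le3$ or $k=1$ | in P | $1$ |
| $n\in\{4,5\}$ and $k\ge2$, or $n\ge4$ and $k=2$ | NP-complete | strictly between $1/2$ and $1$ |
| $n\ge6$ and $k\ge3$ | NP-complete | $1/2$ |

Bare NP-completeness for $n\ge4$ is a short step from [5] and [7]. Our main contribution is the threshold at six attributes. The lower bound there holds even if the algorithm may use any fixed number of utility values and an arbitrary aggregation function. We also extend the dichotomies of [5, 7] to all finite distributive lattices, all sets of admissible polynomials, and all ways of sharing utility functions among attributes.

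Hardness of exceeding $1/2$ on consistent data is known for other learning problems, such as two-term DNF [10, 15], but there the number of attributes is unbounded. Our proof starts from Håstad's parity test [12]. Its noise has to be chosen so that a monotone model makes no error, and this makes the noise depend on the label. We hide the dependence using a Hilbert-matrix distribution of the kind that Srinivasan and Yehudayoff [19] used for the discrepancy of the greater-than function.

Section 2 collects notation and quoted results. Section 3 gives the algorithms, and Sec. 4 illustrates the role of the lattice and of shared utilities. The lower bounds are proved in Sec. 5, and Sec. 6 lists open questions.

The lower bounds concern algorithms that must return a model of the specified form. They make no claim about other predictors.

## 2. Preliminaries

Let $L$ be a finite distributive lattice with $0\ne1$, and let $[n]=\{1,\dots,n\}$. A *polynomial* is a function

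$$p(\mathbf y)=\bigvee_{I\subseteq[n]}\Big(c_I\wedge\bigwedge_{i\in I}y_i\Big),\qquad c_I\in L.$$

It is *$k$-maxitive* if one can take $c_I=0$ whenever $|I|>k$. We often write meets by juxtaposition, and we apply maps to tuples componentwise.

A *level* is a lattice homomorphism of $L$ onto $\{0,1\}$. The set $\Omega$ of levels is ordered pointwise. By Birkhoff's theorem [8], every order-preserving map $\Omega\to\{0,1\}$ has the form $\omega\mapsto\omega(\ell)$ for exactly one $\ell\in L$. Let $p_\omega$ be the monotone Boolean function with coefficients $\omega(c_I)$. Then $\omega(p(\mathbf y))=p_\omega(\omega(\mathbf y))$, and $\omega\le\tau$ implies $p_\omega\le p_\tau$.

A *minterm* of a monotone Boolean function $g$ is a minimal set of variables that forces $g=1$ when set to $1$. A *maxterm* is a minimal set that forces $g=0$ when set to $0$. Thus

$$\begin{aligned}g(\mathbf y)=1&\iff\text{every maxterm contains an } i \text{ with } y_i=1,\\ g(\mathbf y)=0&\iff\text{every minterm contains an } i \text{ with } y_i=0.\end{aligned}\tag{2}$$

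Fix an equivalence relation $\sim$ on $[n]$. We require $X_i=X_j$ if $i\sim j$, and $X_i\cap X_j=\emptyset$ otherwise. Put $X=\bigcup_i X_i$. A *model* is a pair $(p,\varphi)$ consisting of a polynomial and a map $\varphi\colon X\to L$. It *fits* $\mathbf a\in C$ if $p(\varphi(\mathbf a))=f(\mathbf a)$. Its *accuracy* is the fraction of $C$ that it fits, and it *interpolates* $f$ if it fits all of $C$. For a fixed set $\mathcal Q$ of $n$-ary polynomials we consider the following problem.

**Problem $\mathbf{Int}(\mathcal Q,\sim)$.** Given finite sets $X_i$ as above, a nonempty $C\subseteq X_1\times\dots\times X_n$ and $f\colon C\to L$, decide whether some model with $p\in\mathcal Q$ interpolates $f$.

Equality gives pseudo-polynomial interpolation, and the full relation gives quasi-polynomial interpolation. Data for equality become data for any $\sim$ when each $X_i$ is replaced by $\bigcup_{j\sim i}X_j$. This changes neither the models nor their accuracies, so lower bounds for equality hold for every $\sim$.

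**Remark 1.** Call $f$ *two-valued* if $f(C)\subseteq\{0,1\}$. For such data we may assume that $L=\{0,1\}$. Indeed, a model over $\{0,1\}$ is also a model over $L$, and $(p_\omega,\omega\circ\varphi)$ fits every example that $(p,\varphi)$ fits. Both passages preserve $k$-maxitivity.

A *Label Cover* instance is a bipartite multigraph with a map $\pi_e\colon\Gamma\to\Sigma$ on each edge $e=(u,w)$. A labelling $\lambda$ sends left vertices to $\Sigma$ and right vertices to $\Gamma$. It satisfies $e$ if $\pi_e(\lambda(w))=\lambda(u)$. The *value* of the instance is the largest fraction of edges satisfied by a labelling.

**Theorem 2 ([2, 9, 17]).**

(i) *There is $\gamma_0>0$ such that it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment falsifies at least a fraction $\gamma_0$ of the clauses. This holds even if each clause has three distinct variables and each variable occurs five times.*

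(ii) *For every $\gamma>0$ there are finite sets $\Sigma,\Gamma$ for which it is NP-hard to distinguish Label Cover instances of value $1$ from those of value at most $\gamma$.*

For a matrix $M$, let $M(S,T)$ be the sum of its entries in rows $S$ and columns $T$.

**Theorem 3 ([1]).** *There are $c_0>0$ and a deterministic polynomial-time algorithm that, given a rational matrix $M$, finds $S,T$ with $|M(S,T)|\ge c_0\max_{S',T'}|M(S',T')|$.*

Hilbert's inequality [11, Sec. 8.12] says that the matrix with off-diagonal entries $1/(i-j)$ and zero diagonal has operator norm less than $4$. Hence, for every finite $J\subseteq\mathbb Z$ and all $\alpha_i,\beta_j\in[-1,1]$,

$$\Big|\sum_{i,j\in J,\ i\ne j}\frac{\alpha_i\beta_j}{i-j}\Big|\le4|J|.\tag{3}$$

Finally, we use the Fourier expansion on $\{-1,1\}^\Gamma$ and the Efron–Stein decomposition [16, Chs. 1 and 8]. The latter writes a function $D$ of independent random variables uniquely as $\sum_VD_V$, where $D_V$ depends only on the variables in $V$ and has mean zero in each of them. Components with different index sets are orthogonal.

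## 3. Tractable Lattice Interpolation

### 3.1. Exact interpolation

A *term* of $p$ is a triple $(\omega,I,\sigma)$, where $\omega$ is a level and one of the following holds:

- $\sigma=1$ and $I$ is a maxterm of $p_\omega$ (a *positive* term);
- $\sigma=0$ and $I$ is a minterm of $p_\omega$ (a *negative* term).

The *ports* of this term are the pairs $((\omega,I,\sigma),i)$ with $i\in I$. Distinct ports of one term are *siblings*. The ports $((\omega,I,1),i)$ and $((\tau,J,0),j)$ are *opposed* to each other if $\omega\le\tau$ and $i\sim j$.

A *route* from $v_0$ to $v'_{m+1}$ is a sequence of ports, with repetitions allowed,

$$v_0,\ v_1',v_1,\ \dots,\ v_m',v_m,\ v_{m+1}'\qquad(m\ge0),\tag{4}$$

in which $v_t$ is opposed to $v'_{t+1}$ for $0\le t\le m$, and $v_t'$ is a sibling of $v_t$ for $1\le t\le m$. The reverse of a route is a route. A port is *returning* if there is a route from it to itself. We call $p$ *tangled* (with respect to $\sim$) if some term has at least three returning ports.

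This condition is modelled on the recognition criterion for q-Horn formulas [4], and the proof of Theorem 5 adapts a standard satisfiability argument for them.

**Lemma 4.**

(i) *If $p$ is tangled, then there are levels $\omega\le\tau$, a maxterm $I$ of $p_\omega$ and a minterm $J$ of $p_\tau$ with $|I|,|J|\ge2$ and $|I|+|J|\ge5$. The converse holds if $\sim$ is the full relation.*

(ii) *If $n\le3$ or $p$ is $1$-maxitive, then $p$ is not tangled.*

(iii) *For $n\ge4$, the polynomial $\bigvee_{1\le i<j\le4}y_iy_j$ is tangled for every $\sim$.*

**Proof.** (i) No port is opposed to itself, so a route from a port to itself has $m\ge1$. A returning port is therefore opposed to a port that has a sibling. This gives the first claim. For the full relation, every port of $(\omega,I,1)$ is opposed to every port of $(\tau,J,0)$, so all these ports return with $m=1$.

(ii) If $p$ is $1$-maxitive, no $p_\tau$ has a minterm with two or more elements. If $n\le3$, the condition in (i) forces $n=3$ and either $J=[3]$ or $I=[3]$. In the first case $p_\tau=y_1y_2y_3$, so $p_\omega\in\{0,p_\tau\}$, which contradicts $|I|\ge2$. The second case is dual.

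(iii) At every level, the maxterms are the three-element subsets of $[4]$ and the minterms are the two-element subsets. Working at one level and writing ports as $(I,i)$, we have the route

$$(123,1),\ (12,1),(12,2),\ (234,2),(234,3),\ (13,3),(13,1),\ (123,1).$$

By symmetry, all three ports of $123$ are returning. ∎

**Theorem 5.** *If no member of $\mathcal Q$ is tangled, then $\mathbf{Int}(\mathcal Q,\sim)$ is in P, and the interpolating pairs $(p,\varphi)$ with $p\in\mathcal Q$ can be listed with polynomial delay.*

**Proof.** Since $\mathcal Q$ is a fixed finite set, it suffices to treat one $p$. For each $\mathbf a\in C$ and each term $(\omega,I,\sigma)$ with $\sigma=\omega(f(\mathbf a))$, form a *clause* with one *entry* for each port of the term. The entry at position $i$ demands that $\omega(\varphi(a_i))=\sigma$. By (2), $(p,\varphi)$ interpolates $f$ if and only if $\varphi$ meets a demand in every clause.

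Two entries *clash* if their demands are $\omega(\varphi(x))=1$ and $\tau(\varphi(x))=0$ with $\omega\le\tau$. Their ports are then opposed. Clashing demands cannot both be met. Conversely, any clash-free set of demands can be met: let $\tau(\varphi(x))=1$ exactly when $\omega(\varphi(x))=1$ is demanded for some $\omega\le\tau$. So we must decide whether there is a *selection*, that is, a clash-free set of entries that meets every clause.

As long as some clause has a single entry, delete that clause, and delete from the other clauses all entries that clash with this entry. This does not affect the existence of a selection. If there is ever an empty clause, reject. Otherwise we end with clauses that all have at least two entries. Whether the two-entry clauses have a selection is an instance of 2-SAT. If they have none, reject.

Suppose that they have one. We show by induction on $|\mathcal F|$ that every family $\mathcal F$ of remaining clauses has a selection. We may assume that $\mathcal F$ contains a clause with at least three entries. Since $p$ is not tangled, one of these entries, say $o$, has a port that is not returning.

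For entries of $\mathcal F$, write $o_1\to o_2$ if $o_1$ clashes with an entry other than $o_2$ in the clause of $o_2$. Let $R$ be the set of entries reachable from $o$, including $o$. Suppose that $o_1,o_2\in R$ clash. Then a path from $o$ to $o_1$, followed by the reverse of a path from $o$ to $o_2$, yields a route from the port of $o$ to itself. This is impossible, so $R$ is clash-free.

If an entry clashes with a member of $R$, then the other entries of its clause lie in $R$, and there is at least one of them. Hence the clauses of $\mathcal F$ disjoint from $R$ contain no entry that clashes with a member of $R$. They have a selection by induction, and its union with $R$ is a selection for $\mathcal F$.

Finally, prescribing values of $\varphi$ only adds single-entry clauses, which the preprocessing removes. So we can test in polynomial time whether a partial map extends to a solution. Backtracking with this test lists the solutions with polynomial delay. ∎

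### 3.2. Approximate interpolation

The next proof combines quadratic separation with semidefinite programming, in the spirit of [3, Sec. 5]. It applies because every monotone Boolean function of five variables is the sign of a quadratic polynomial.

**Theorem 6.** *Suppose that $n\le5$ or $k=2$. There are $c>0$ and a polynomial-time algorithm that, given two-valued data interpolated by some $k$-maxitive model, returns a $2$-maxitive model of accuracy at least $1/2+c$.*

**Proof.** By Remark 1, take $L=\{0,1\}$. Let $(p,\varphi)$ be a $k$-maxitive interpolant. Write $y_I=\prod_{i\in I}y_i$ and $\bar y_I=\prod_{i\in I}(1-y_i)$. Let $\mathcal A$ and $\mathcal B$ be the sets of minterms and maxterms of $p$ with at most two elements. Put

$$Q=-\frac12+\sum_{I\in\mathcal A}y_I\quad\text{if }k=2,\qquad Q=\sum_{i=1}^ny_i-\frac52+3\sum_{I\in\mathcal A}y_I-3\sum_{I\in\mathcal B}\bar y_I\quad\text{otherwise}.$$

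We claim that $(2p(\mathbf y)-1)Q(\mathbf y)\ge1/2$ on $\{0,1\}^n$. This is clear for $k=2$, so let $k\neq 2$ and $n\le5$.

- If $p(\mathbf y)=1$, the sum over $\mathcal B$ vanishes. Either $\mathbf y$ has at least three ones, or its ones contain a member of $\mathcal A$. In both cases $Q\ge1/2$.
- If $p(\mathbf y)=0$, the sum over $\mathcal A$ vanishes. Either $\mathbf y$ has at most two ones, or it has at most two zeros and these contain a member of $\mathcal B$. In both cases $Q\le-1/2$.

Let $\mathbf a$ be uniform in $C$ and let $b=2f(\mathbf a)-1$. For $i,j\in[n]$, possibly equal, let $M_{ij}$ be the symmetric part of the $X\times X$ matrix with entries $\mathbb E[b\,1_{a_i=x}1_{a_j=x'}]$. Then

$$M_{ij}(S,S)=\mathbb E[b\,1_S(a_i)1_S(a_j)].$$

For $|I|\le2$, the expectations of $b\,y_I$ and $b\,\bar y_I$ at $\mathbf y=\varphi(\mathbf a)$ have this form, with $S$ equal to $\varphi^{-1}(1)$, $\varphi^{-1}(0)$ or $X$. The absolute values of the coefficients in the expression for $Q$ sum to at most a constant $\kappa=\kappa(n)$. Since $\mathbb E[b\,Q(\varphi(\mathbf a))]\ge1/2$, some $|M_{ij}(S,S)|$ is at least $1/(2\kappa)$.

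Apply Theorem 3 to all the matrices $M_{ij}$. For one of them, $M$, we obtain $S,T$ with $|M(S,T)|\ge c_0/(2\kappa)$. Abbreviate $M(R,R)$ to $M(R)$. By symmetry,

$$2M(S,T)=M(S\cup T)+M(S\cap T)-M(S\setminus T)-M(T\setminus S).$$

So one of these four sets, $R$, has $|M(R)|\ge c_0/(4\kappa)$.

Put $\beta=\mathbb E[b]/2$. The two constant models have accuracies $1/2\pm\beta$. The models $1_R(a_i)\wedge1_R(a_j)$ and $1_{X\setminus R}(a_i)\vee1_{X\setminus R}(a_j)$ have accuracies $1/2\pm(M(R)-\beta)$. The best of the four has accuracy at least $1/2+c_0/(8\kappa)$. ∎

## 4. Two Examples

We first show that levels cannot be treated independently. Let $L=\{0<a<1\}$. Its levels are $\omega<\tau$, where $\omega(a)=0$ and $\tau(a)=1$. Take $n=2$, a common domain $\{s,t,u,v\}$, and

$$f(u,u)=a,\qquad f(u,v)=1,\qquad f(t,t)=a,\qquad f(s,t)=0.$$

The data $\omega\circ f$ are interpolated by $y_2$ with the indicator of $\{v\}$. The data $\tau\circ f$ are interpolated by $y_1$ with the indicator of $\{t,u,v\}$.

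Nevertheless $f$ has no interpolant. The first two examples force $\omega(\varphi(u))=0$, $\omega(\varphi(v))=1$ and $p_\omega(0,1)=1$. The last two similarly force $p_\tau(0,1)=0$, which contradicts $p_\omega\le p_\tau$.

The reduction to the two-element lattice in [7, Sec. 5] solves the levels separately. This is valid for Boolean lattices, but the example shows that it fails in general. The tractability for $n\le3$ stated there is still true for every $L$, by Lemma 4(ii) and Theorem 5.

Next let $p=y_1\vee y_2\vee y_3y_4$. Its maxterms are $\{1,2,3\}$ and $\{1,2,4\}$, and its minterms are $\{1\}$, $\{2\}$ and $\{3,4\}$. With separate utilities, the positive ports at positions $1$ and $2$ are opposed only to ports without siblings. So $p$ is not tangled, and interpolation by $p$ is in P. With a common utility, $p$ is tangled by Lemma 4(i), and the next theorem makes interpolation by $p$ NP-complete.

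## 5. Complexity of Exact and Approximate Interpolation

### 5.1. Tangled polynomials

The tables of constants in the following proof are local versions of the one used in [7, Theorem 12].

**Theorem 7.** *Let $p$ be tangled. There is $\delta>0$ such that it is NP-hard to distinguish data interpolated by $(p,\varphi)$ for some $\varphi$ from data on which every model, with any polynomial, has accuracy at most $1-\delta$.*

**Proof.** Let $u_1,u_2,u_3$ be distinct returning ports of one term. For each $j$, fix a route $R_j$ from $u_j$ to itself, and let $u_j^*$ be its second port. For $j,j'\in[3]$, possibly equal, choose $l\in[3]\setminus\{j,j'\}$ and concatenate $R_j$, $R_l$ and the reverse of $R_{j'}$. This gives a route $R_{jj'}$ that begins with $u_j,u_j^*$, ends with $u_{j'}^*,u_{j'}$, and has $m\ge2$.

*Step 1: a Boolean system.* A *node* is a copy of a term with two or three *active* ports, each carrying a Boolean variable. The *literal* at an active port is that variable if the term is positive, and its negation otherwise. A node is satisfied if one of its literals is true.

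The *type* of an opposed pair $((\omega,I,1),i)$, $((\tau,J,0),i')$ consists of $\omega$, $\tau$ and the $\sim$-class of $i$. Each variable $x$ will have a type $(\omega_x,\tau_x,E_x)$, and will be carried only by ports that belong to an opposed pair of this type. In particular, it will occur in positive nodes only at level $\omega_x$, and in negative nodes only at level $\tau_x$.

Let $\Phi$ be a formula as in Theorem 2(i), with $\mu$ clauses. For each clause $H$, create a node with active ports $u_1,u_2,u_3$. The port $u_j$ carries a new variable $x_{H,j}$ whose type is that of the pair $u_j,u_j^*$. Let $\lambda_{H,j}$ be the literal at this port.

Whenever the $j$th literal of $H$ and the $j'$th literal of $H'$ are complementary in $\Phi$, write $R_{jj'}$ as in (4). Put $z_0=x_{H,j}$ and $z_m=x_{H',j'}$, and take new variables $z_1,\dots,z_{m-1}$, so that each $z_t$ has the type of the pair $v_t,v'_{t+1}$. For $1\le t\le m$, create a node whose active ports $v_t'$ and $v_t$ carry $z_{t-1}$ and $z_t$.

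Opposed ports have opposite signs, so these nodes form a chain of implications from $\lambda_{H,j}$ to $\neg\lambda_{H',j'}$. The new variables can be set to satisfy the chain exactly when $\lambda_{H,j}$ and $\lambda_{H',j'}$ are not both true.

There are $O(\mu)$ nodes. If $\Phi$ is satisfiable, give each $\lambda_{H,j}$ the truth value of the $j$th literal of $H$. This extends to an assignment that satisfies all nodes.

Conversely, suppose that an assignment violates $r$ nodes. For each violated node, discard one clause for which it was created. In every remaining clause $H$, choose a position $j$ with $\lambda_{H,j}$ true. No two of the chosen literals of $\Phi$ are complementary, so some assignment falsifies at most $r$ clauses of $\Phi$.

*Step 2: the data.* For each variable $x$, define $x^0,x^1\in L$ by their values at all levels $\rho$:

$$\rho(x^1)=1\iff\rho\ge\omega_x,\qquad\rho(x^0)=1\iff\rho\ge\omega_x\text{ and }\rho\not\le\tau_x.$$

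Both conditions are order-preserving in $\rho$, so these elements exist. They differ exactly at the levels with $\omega_x\le\rho\le\tau_x$.

Let $X_i$ consist of the variables $x$ with $i\in E_x$, together with new symbols $0_{\nu,j}$ and $1_{\nu,j}$ for all nodes $\nu$ and all $j\sim i$. A node $\nu$ with term $(\omega,I,\sigma)$ and set of active positions $A$ contributes $2^n+1$ examples.

- Its *table* consists of the tuples $((e_1)_{\nu,1},\dots,(e_n)_{\nu,n})$ for $\mathbf e\in\{0,1\}^n$, with labels $p(\mathbf e)$.
- Its *main example* $\mathbf a$ has the carried variable at each $i\in A$, the symbol $(1-\sigma)_{\nu,i}$ at each $i\in I\setminus A$, and the symbol $\sigma_{\nu,i}$ at each $i\notin I$. The label is the value of $p$ when each symbol is read as $0$ or $1$ and each variable $x$ as $x^\sigma$.

By Lemma 4(ii) we have $n\ge4$, so every example contains a symbol of its own node. Hence all the examples are distinct.

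*Step 3: satisfying assignments give interpolants.* Suppose that all nodes are satisfied. Let $\varphi$ send each symbol to the constant it names, and each variable $x$ to $x^1$ or $x^0$ according to its truth value. Then all tables are fitted.

Consider the main example $\mathbf a$ of a node with term $(\omega,I,\sigma)$. The vector $\omega(\varphi(\mathbf a))$ equals $\sigma$ outside $I$ and at some position of $I$. By minimality of $I$, we get $\omega(p(\varphi(\mathbf a)))=\sigma$. The same argument gives $\omega(f(\mathbf a))=\sigma$.

Let $\sigma=1$. Then $p(\varphi(\mathbf a))$ and $f(\mathbf a)$ both have value $1$ at every level $\rho\ge\omega$. At any other level, $x^0$ and $x^1$ agree for every variable $x$ of the node, because $\omega_x=\omega$. Hence $p(\varphi(\mathbf a))=f(\mathbf a)$. For $\sigma=0$, argue in the same way with the levels $\rho\le\omega$, using $\tau_x=\omega$.

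*Step 4: models give assignments.* Let $(\tilde p,\varphi)$ be any model, and give each variable $x$ the truth value $\omega_x(\varphi(x))$. We claim that a node $\nu$ with term $(\omega,I,\sigma)$ is satisfied if all its examples are fitted.

Every $i\in I$ is an essential variable of $p_\omega$. So there are two table entries that differ only at position $i$ and whose labels have values $0$ and $1$ at level $\omega$, the former containing $0_{\nu,i}$. Since $\tilde p_\omega$ is monotone, this forces $\omega(\varphi(0_{\nu,i}))=0$ and $\omega(\varphi(1_{\nu,i}))=1$.

In the main example $\mathbf a$, replace the variable at each $i\in A$ by whichever of $0_{\nu,i},1_{\nu,i}$ has the same image under $\omega\circ\varphi$. The result is a table entry, indexed by some $\mathbf e$. Both examples are fitted, so $p_\omega(\mathbf e)=\omega(f(\mathbf a))=\sigma$. By (2), $e_i=\sigma$ for some $i\in I$, and this $i$ must lie in $A$.

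Thus $\omega(\varphi(x))=\sigma$ for a variable $x$ of $\nu$. If $\sigma=1$, then $\omega=\omega_x$ and $x$ is true. If $\sigma=0$, then $\omega=\tau_x\ge\omega_x$ and $x$ is false. This proves the claim.

In the second case of Theorem 2(i), every model therefore misses at least $\gamma_0\mu$ of the $O(\mu)$ examples. ∎

Membership in NP is clear, so Theorems 5 and 7 give a dichotomy.

**Corollary 8.** *The problem $\mathbf{Int}(\mathcal Q,\sim)$ is NP-complete if $\mathcal Q$ contains a tangled polynomial, and it is in P otherwise.*

### 5.2. Six attributes

Consider the $3$-maxitive Sugeno integral

$$p^*=y_1y_2\ \vee\ y_1(y_3y_5\vee y_4y_6)\ \vee\ y_2(y_3y_6\vee y_4y_5).$$

**Theorem 9.** *Fix $\varepsilon>0$ and an integer $s\ge2$. For $C\subseteq X_1\times\dots\times X_6$ and $f\colon C\to\{0,1\}$ taking both values equally often, it is NP-hard to distinguish the following cases.*

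(i) *There are maps $\varphi_l\colon X_l\to\{0,1\}$ such that $p^*(\varphi_1,\dots,\varphi_6)$ interpolates $f$.*

(ii) *For all maps $\varphi_l\colon X_l\to[s]$ and $A\colon[s]^6\to\{0,1\}$, the function $A(\varphi_1,\dots,\varphi_6)$ has accuracy at most $1/2+\varepsilon$.*

We need the smoothness property introduced by Khot [13], and include its short proof. A Label Cover instance is *$T$-smooth* if, for every right vertex $w$ and all $z\ne z'$ in $\Gamma$, a uniformly random edge $e$ at $w$ has $\pi_e(z)=\pi_e(z')$ with probability at most $1/T$.

**Lemma 10.** *For every fixed $T$, Theorem 2(ii) holds for $T$-smooth instances.*

**Proof.** Given an instance, create a new edge for every $j\in[T]$ and every sequence of old edges $e_i=(u_i,w_i)$, $i\in[T]$. It joins the left vertex $(j,u_j,(e_i)_{i\ne j})$ to the right vertex $(w_1,\dots,w_T)$. Its map is

$$(z_1,\dots,z_T)\mapsto(\pi_{e_j}(z_j),(z_i)_{i\ne j}).$$

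Value $1$ is preserved. If $j$ and $(e_i)_{i\ne j}$ are fixed, a new labelling induces an old one that satisfies $e_j$ whenever the corresponding new edge is satisfied. So the value does not increase. Given the right vertex, $j$ is uniform, and two labels that differ in coordinate $i$ can have the same image only if $j=i$. ∎

Fix a rational $\eta\in(0,1)$. For $N\ge2$ put

$$Z=\sum_{i,j\in[N],\ i\ne j}\frac1{|i-j|}=2N\sum_{d=2}^N\frac1d.$$

Choose integers $N$, $K$, $T$, in this order, and then $\gamma$, so that

$$\frac{4N}Z\le\eta,\qquad\frac1N\le\eta,\qquad\Big(1-\frac1{2N^2}\Big)^K\le\eta,\qquad\frac{K^2}T\le\eta,\qquad\gamma=\frac{\eta^3}{K^2}.$$

Given a $T$-smooth instance, draw a labelled tuple as follows.

1. Choose an edge $e=(u,w)$ uniformly.
2. Choose distinct $i,j\in[N]$ with probability $1/(Z|i-j|)$, and put $b=\operatorname{sign}(i-j)$.
3. Independently for each $x\in\Sigma$, choose $\theta(x)$ uniformly in $\{-N^2+1,\dots,N^2\}$. Put
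$$F(x)=1_{\theta(x)\le i},\qquad F'(x)=1_{\theta(x)>j},\qquad r(x)=F(x)-F'(x).$$
4. Independently for each $z\in\Gamma$, choose a uniform sign $g(z)$. If $r(\pi_e(z))\ne0$, put $h(z)=b\,r(\pi_e(z))\,g(z)$. Otherwise let $h(z)$ be an independent uniform sign.
5. Output the tuple
$$\mathbf a=\big((u,F),(u,F'),(w,g),(w,g),(w,h),(w,h)\big)$$
with label $(1+b)/2$.

The six domains are taken to be disjoint copies of the indicated sets of pairs. The sign $b$ is uniform. For fixed $i,j$, the variables $r(x)$ are independent, and

$$\Pr[r(x)=0]=\frac{|i-j|}{2N^2}\ge\frac1{2N^2},\qquad0\le\mathbb E\,r(x)=\frac{i+j}{2N^2}\le\eta.\tag{5}$$

**Lemma 11.** *If the instance has value $1$, then $p^*$, with suitable Boolean local utilities, gives the correct label on every outcome.*

**Proof.** Let $\lambda$ satisfy all edges. Put $\varphi_1(u,F)=F(\lambda(u))$ and $\varphi_2(u,F')=F'(\lambda(u))$. Let $\varphi_3$ and $\varphi_4$ be the indicators of $g(\lambda(w))=1$ and $g(\lambda(w))=-1$. Define $\varphi_5$ and $\varphi_6$ in the same way from $h$. Write $y_l=\varphi_l(a_l)$ and $z=\lambda(w)$, so that $r(\pi_e(z))=y_1-y_2$.

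- If $y_1=y_2=1$, then $j<\theta(\lambda(u))\le i$. So $b=1$, and $p^*(\mathbf y)=1$.
- If $y_1=y_2=0$, then $i<\theta(\lambda(u))\le j$. So $b=-1$, and $p^*(\mathbf y)=0$.
- If $(y_1,y_2)=(1,0)$, then $g(z)h(z)=b$, and $p^*(\mathbf y)=1$ exactly when $g(z)=h(z)$.
- If $(y_1,y_2)=(0,1)$, then $g(z)h(z)=-b$, and $p^*(\mathbf y)=1$ exactly when $g(z)\ne h(z)$.

In each case $p^*(\mathbf y)=(1+b)/2$. ∎

**Lemma 12.** *If the instance has value at most $\gamma$, then for all functions $\psi_1,\dots,\psi_6$ with values in $[-1,1]$,*

$$\Big|\mathbb E\Big[b\prod_{l=1}^6\psi_l(a_l)\Big]\Big|\le6\eta.$$

**Proof.** Put

$$D=\psi_1(u,F)\psi_2(u,F'),\qquad B_w(g)=\psi_3(w,g)\psi_4(w,g),\qquad B_w'(h)=\psi_5(w,h)\psi_6(w,h).$$

For $S\subseteq\Gamma$, put $r_S=\prod_{z\in S}r(\pi_e(z))$.

Given $e,i,j,\theta$, the pairs $(g(z),h(z))$ are independent. Both members of a pair have mean zero, and their product has mean $b\,r(\pi_e(z))$. Fourier expansion therefore gives

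$$\mathbb E_{g,h}[B_w(g)B'_w(h)]=\sum_S\widehat{B_w}(S)\widehat{B'_w}(S)\,b^{|S|}r_S.$$

Let $c_w(S)=|\widehat{B_w}(S)\widehat{B'_w}(S)|$. By Cauchy–Schwarz and Parseval, $\sum_Sc_w(S)\le1$. The quantity to be bounded is at most

$$\mathbb E_e\sum_Sc_w(S)\,|t(e,S)|,\qquad\text{where }t(e,S)=\mathbb E_{i,j,\theta}\big[b^{|S|+1}D\,r_S\big].\tag{6}$$

We split the sum into three parts.

*Sets of even size.* Fix $e$ and $\theta$. Then $D=\alpha_i\beta_j$ with $|\alpha_i|,|\beta_j|\le1$, because $F$ depends only on $i$ and $F'$ only on $j$. Call $i,j\in[N]$ equivalent if $1_{\theta(x)\le i}=1_{\theta(x)\le j}$ for all $x\in\pi_e(S)$. We have

$$r(x)=1_{\theta(x)\le i}+1_{\theta(x)\le j}-1.$$

So $r_S=0$ for inequivalent $i,j$, while for $i,j$ in a class $J$ the value $r_S$ is a sign that depends only on $J$. Since $b/|i-j|=1/(i-j)$, applying (3) to each class gives

$$\big|\mathbb E_{i,j}[b\,D\,r_S]\big|\le\frac1Z\sum_J\Big|\sum_{i,j\in J,\ i\ne j}\frac{\alpha_i\beta_j}{i-j}\Big|\le\frac{4N}Z\le\eta.$$

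These sets, including $S=\emptyset$, contribute at most $\eta$ to (6).

*Sets of odd size greater than $K$.* Fix $w$, $S$ and a $K$-element subset of $S$. By smoothness, the map $\pi_e$ of a random edge at $w$ is injective on this subset, except with probability at most $K^2/T\le\eta$. When it is injective, (5) gives

$$|t(e,S)|\le\Pr[r_S\ne0]\le\Big(1-\frac1{2N^2}\Big)^K\le\eta.$$

These sets contribute at most $2\eta$.

*Sets of odd size at most $K$.* Here $|t(e,S)|\le\mathbb E_{i,j}|\mathbb E_\theta[D\,r_S]|$. For fixed $u,i,j$, regard $D$ as a function of $\theta$, with Efron–Stein components $D_V$. Define

$$\Lambda(u,i,j)=\Big\{x\in\Sigma:\sum_{V\ni x,\ |V|\le K}\|D_V\|_2^2\ge\eta^2\Big\}.$$

Since $\|D\|_2\le1$, this set has at most $K/\eta^2$ elements.

Suppose first that $\pi_e(S)$ is disjoint from $\Lambda(u,i,j)$. Some $x\in\pi_e(S)$ has an odd number of preimages in $S$. As $r(x)\in\{-1,0,1\}$, we can write $r_S=r(x)r'$, where $|r'|\le1$ and $r'$ depends only on the coordinates in $\pi_e(S)\setminus\{x\}$.

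The function $G=(r(x)-\mathbb E\,r(x))\,r'$ has $\|G\|_2\le1$, and $G_V=0$ unless $x\in V\subseteq\pi_e(S)$. Since $x\notin\Lambda(u,i,j)$, Cauchy–Schwarz gives $|\mathbb E_\theta[DG]|\le\eta$. By (5), it follows that $|\mathbb E_\theta[D\,r_S]|\le2\eta$. Such terms contribute at most $2\eta$.

The remaining terms contribute at most

$$P=\mathbb E_{e,i,j}\sum_{|S|\le K,\ \pi_e(S)\cap\Lambda(u,i,j)\ne\emptyset}c_w(S).$$

We bound $P$ by a random labelling, as in [12, 14]. Choose one pair $i,j$ as in step 2. Give each left vertex $u$ a uniform label from $\Lambda(u,i,j)$. Independently, let each right vertex $w$ choose $S$ with probability $c_w(S)$, and then a uniform label from $S$. Labels left undefined are chosen arbitrarily.

The expected fraction of satisfied edges is at least $P\cdot(1/K)\cdot(\eta^2/K)$, and it is at most $\gamma$. Hence $P\le\eta$. Altogether, (6) is at most $\eta+2\eta+2\eta+\eta=6\eta$. ∎

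**Proof of Theorem 9.** Take $\eta\le\varepsilon/(4s^6)$, and apply Lemma 10 with the above $T$ and $\gamma$. The probabilities in steps 2–4 are rational, with a common denominator independent of the input. So we can compute in polynomial time a list of $m$ labelled tuples, with repetitions, whose uniform distribution is the one constructed. It remains to turn this list into a partial function.

Choose a prime $q\ge\max(m,\eta^{-2})$ with $q=O(m)$. Replace the $t$th tuple $\mathbf a$ by the $q^3$ tuples

$$\big((a_1,\xi),(a_2,\zeta),a_3,\dots,a_6\big),\qquad\xi,\zeta\in\mathbb F_q^2,\quad\xi_1\zeta_1+\xi_2+\zeta_2=t,$$

each with the label of the original tuple. Different values of $t$ give disjoint sets of tuples. We obtain a function $f\colon C\to\{0,1\}$ of polynomial size that takes both values equally often.

If the instance has value $1$, the utilities of Lemma 11, ignoring $\xi$ and $\zeta$, give (i).

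Suppose that the value is at most $\gamma$. We use the standard mixing property of points and lines. For fixed $t$ and $\xi$, the admissible points $\zeta$ form a nonvertical line $\ell_\xi$, and every nonvertical line arises from exactly one $\xi$. Each point lies on $q$ such lines. Two distinct points lie on one if their first coordinates differ, and on none otherwise. Hence, if $\sum_\zeta\beta(\zeta)=0$ and $\sum_\zeta\beta(\zeta)^2\le q^2$, then

$$\mathbb E_\xi\Big(\frac1q\sum_{\zeta\in\ell_\xi}\beta(\zeta)\Big)^2=\frac1{q^4}\Big(q\sum_\zeta\beta(\zeta)^2-\sum_{\zeta_1}\Big(\sum_{\zeta_2}\beta(\zeta)\Big)^2\Big)\le\frac1q.$$

Let $\psi_1,\dots,\psi_6$ be functions from the new domains to $[-1,1]$. Let $\bar\psi_1(a_1)$ and $\bar\psi_2(a_2)$ be the averages of $\psi_1(a_1,\cdot)$ and $\psi_2(a_2,\cdot)$. Apply the last inequality to $\beta=\psi_2(a_2,\cdot)-\bar\psi_2(a_2)$. By Cauchy–Schwarz, the average of $\psi_1(a_1,\xi)\psi_2(a_2,\zeta)$ over the admissible pairs differs from $\bar\psi_1(a_1)\bar\psi_2(a_2)$ by at most $q^{-1/2}\le\eta$. Lemma 12 now yields

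$$\Big|\mathbb E_{\mathbf a\in C}\Big[(2f(\mathbf a)-1)\prod_{l=1}^6\psi_l(a_l)\Big]\Big|\le7\eta.\tag{7}$$

Any maps $\varphi_l\colon X_l\to[s]$ partition the product of the domains into at most $s^6$ boxes, and $A(\varphi_1,\dots,\varphi_6)$ is constant on each box. By (7), applied to indicator functions, the numbers of positive and negative examples in a box differ by at most $7\eta|C|$. So the accuracy is at most $1/2+7\eta s^6/2\le1/2+\varepsilon$, which is (ii). ∎

For arbitrary labels, the best constant model has accuracy at least $1/|L|$. With logarithmically many attributes, this too is optimal.

**Corollary 13.** *Let $n\ge12\lceil\log_2|L|\rceil$ and $\varepsilon>0$, and allow all polynomials. It is NP-hard to distinguish $L$-valued data that have an interpolant from data on which every model has accuracy at most $1/|L|+\varepsilon$.*

**Proof.** Put $m=\lceil\log_2|L|\rceil$ and choose an injection $\chi\colon L\to\{0,1\}^m$. Apply Theorem 9 with $s=|L|^2$ and error $\varepsilon/(2m)$. Let $C_0$ and $C_1$ be the sets of negative and positive examples. For each $\ell\in L$, give the label $\ell$ to all tuples

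$$(\mathbf a^1,\mathbf a^1,\dots,\mathbf a^m,\mathbf a^m),\qquad\mathbf a^j\in C_{\chi_j(\ell)}.$$

Use disjoint domains for the $12m$ attributes, and one-element domains for any further attributes. All labels occur equally often.

In case (i), use $\varphi_l$ on the first copy of each $\mathbf a^j$, $1-\varphi_l$ on the second copy, and $0$ on further attributes. Each resulting Boolean vector has exactly $6m$ ones and determines the label. Let $c_I$ be that label when $I$ is the support of such a vector, and $0$ otherwise. These coefficients give an interpolant.

In case (ii), arbitrary $L$-valued utilities on the two copies of $\mathbf a^j$ amount to six utilities with $s$ values. Their joint distributions on $C_0$ and $C_1$ are at total variation distance at most $\varepsilon/m$, since otherwise some aggregation function would violate (ii).

Given the label, the $\mathbf a^j$ are independent. So the distributions of the whole utility vector under any two labels are at distance at most $\varepsilon$. Fix a label $\ell_0$. The accuracy of any model $U$ is then

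$$\frac1{|L|}\sum_\ell\Pr[U=\ell\mid f=\ell]\le\frac1{|L|}\sum_\ell\big(\Pr[U=\ell\mid f=\ell_0]+\varepsilon\big)=\frac1{|L|}+\varepsilon.\qquad∎$$

### 5.3. The three regimes

**Theorem 14.** *Fix a finite distributive lattice $L$ with $|L|\ge2$ and integers $n,k\ge1$, and put $d=\min(k,\lfloor n/2\rfloor)$. Take as models either the pseudo-polynomial or the quasi-polynomial models with a $k$-maxitive polynomial. Call data consistent if such a model interpolates them.*

(i) *If $d\le1$, then consistency is in P, and the interpolating pairs $(p,\varphi)$ can be listed with polynomial delay.*

(ii) *If $d\ge2$, then consistency is NP-complete. Moreover, for some $\delta>0$ it is NP-hard to distinguish consistent two-valued data from two-valued data on which every model has accuracy at most $1-\delta$.*

(iii) *If $d=2$, then for some $c>0$ a model of accuracy at least $1/2+c$ can be found in polynomial time on all consistent two-valued data.*

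(iv) *If $d\ge3$, then for every $\varepsilon>0$ it is NP-hard to distinguish consistent two-valued data from two-valued data on which every model has accuracy at most $1/2+\varepsilon$.*

**Proof.** Part (i) follows from Lemma 4(ii) and Theorem 5. For (ii), apply Theorem 7 over $\{0,1\}$ to the $2$-maxitive polynomial of Lemma 4(iii), and use Remark 1. Part (iii) is Theorem 6. For (iv), use Theorem 9 and Remark 1, adding $n-6$ attributes with one-element domains. ∎

## 6. Concluding Remarks and Future Work

Exact interpolation with unknown utilities becomes NP-complete at four attributes, whether or not the utilities are shared. For consistent two-valued data, beating constant functions by any fixed margin becomes NP-hard at six attributes. Restricting to $k$-maxitive polynomials removes the first threshold for $k=1$ and the second for $k\le2$, and it leaves them in place otherwise.

Two questions remain. We have not determined the best attainable accuracy when $d=2$, and our constants $c$ and $\delta$ are not optimized. We also do not know, for a general lattice $L$, the least number of attributes at which it becomes NP-hard to beat $1/|L|$ by any fixed margin. Corollary 13 bounds this number by $12\lceil\log_2|L|\rceil$.
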